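# Point Process Estimation from Simulated Events

Claude

*Autonomous unpublished manuscript*

**Abstract** The system matrix of a Poisson model is often available only through a Monte Carlo simulator, which takes a source and returns a random detector. We determine how many simulated events are needed to compute the maximum likelihood estimator. Suppose there are $m$ detectors and $n$ sources, the optimal normalized deviance is at most $\Delta$, and the dual solution is bounded. Up to logarithmic factors, accuracy $\epsilon$ then takes
$$\frac{n+\sqrt{mn}}{\epsilon}+\frac{n\Delta}{\epsilon^2}+\frac m\epsilon\min\Big\{1,\frac\Delta\epsilon\Big\}$$
events. The size of the dual solution enters logarithmically when $\epsilon\gg\Delta$ and linearly when $\epsilon\ll\Delta$. For $\epsilon\asymp\Delta$ the cost is about $(m+n)/\epsilon$, whereas every method that simulates the matrix in advance needs about $mn/\epsilon$ events. The upper bounds come from a saddle point algorithm that never forms the matrix. One of its two variants allows a general convex penalty.

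**Keywords** Point process · Saddle point problem · Monte Carlo simulation · Mirror descent · Oracle complexity

Fitting a Poisson model with linear intensities to counts $c_1,\dots,c_m$ leads to the convex problem
$$\min_{x\in\mathbb R^n_+}\ s^Tx-\sum\nolimits_{i=1}^m c_i\log(a_i^Tx)+h(x),\tag{1}$$
where $h$ is a penalty. He, Harchaoui, Wang and Song [1] deal with the non-Lipschitz logarithms by passing to a saddle point problem. In their imaging example, $a_{ij}$ is the probability that an emission in voxel $j$ is recorded by detector pair $i$. For a realistic scanner these probabilities have no closed form, and they are estimated by simulating photon transport. A simulated photon gives no unbiased estimate of the gradient of (1). It does give one for the saddle function, which is linear in the matrix. This raises the question studied here: *how many simulated events does it take to solve* (1)?

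**Related Work** The methods of [1], Bregman gradient methods [2] and stochastic primal–dual methods [3] use exact rows or columns of the matrix. The effect of Monte Carlo error in a precomputed matrix is studied in [4,5], and [6] averages simulated projections across EM iterations. To our knowledge, the optimal number of simulations has not been determined.

The closest guarantee is due to Jin and Sidford [7], who solve box–simplex games to accuracy $\delta$ from $\tilde{\mathcal O}((m+n)/\delta^2)$ sampled entries. This covers the $\ell_1$ residual, a Lipschitz loss. Bandit methods for mixture weights [8,9] give $T^{-1/2}$ rates for smooth losses after $T$ samples, and [8] obtains faster rates under strong convexity in the weights with an interior optimum. Problem (1) need not have any of these properties. For a single source, comparing simulations with data is identity testing, where the roles of $\sqrt m$ and of tolerance are understood [10–12].

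We borrow three ideas. These are log-barrier mirror descent with importance weights [13,14], a follow-the-leader dual player in a Fenchel game [15], and coincidence statistics [10].

**Main Contributions** We characterize the number of simulator calls up to logarithmic factors and show that adaptive simulation can save a factor of about $\min\{m,n\}$ (Theorem 1). Our first algorithm handles convex penalties and bounds the primal gap by $\tilde{\mathcal O}((m+n)/T+\sqrt{n\Delta/T})$ after $T$ calls (Theorem 2). For comparison, the fully randomized method of [1] uses exact blocks and has an $\mathcal O(1/\sqrt T)$ bound on a weaker saddle gap. Our second algorithm can succeed with far fewer simulated events than there are detectors (Theorem 3). On noiseless data it also improves the bound of [7] for the $\ell_1$ residual to $\tilde{\mathcal O}((n+\sqrt{mn})/\delta^2)$.

## 1 Point Process Models with a Simulator

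### 1.1 Problem Statement

Suppose $s_j\ge\sum_ia_{ij}$, as holds with equality in Poisson imaging. We rescale $x$ and the objective, and add a row with zero count if necessary. Up to a constant, (1) becomes
$$\min_{x\in\mathbb R^n_+}f(x):=\sum_{i=1}^m d(p_i,[Ax]_i)+h(x),\qquad d(p,q):=q-p+p\log\frac pq .\tag{2}$$
Here $p=c/\|c\|_1$, the columns of $A$ are probability vectors, and $d(0,q)=q$.

**Assumption 1** *The vector $p$ and the penalty $h$ are known. The penalty is convex, continuous and nonnegative, with $h(0)=0$, and $f\not\equiv+\infty$. The matrix is accessible only through a simulator, which on input $j$ returns $i$ with probability $a_{ij}$, independently of the past.*

**Example 1** *(Poisson Imaging)* A call follows one detected emission from voxel $j$ and reports the detector pair that recorded it.

**Example 2** *(Superposed Sources)* The data are a histogram of events produced by $n$ generators with unknown rates. A call draws one event from generator $j$ and reports its bin.

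Let $x_*$ be a minimizer, $f_*=f(x_*)$ and $q_*=Ax_*$. As in [1, Proposition 1], we have $\|x_*\|_1\le1$. Indeed, along the ray $tx_*$ the first term of (2) equals $t\|x_*\|_1-\log t$ plus a constant, and $h$ is nondecreasing. The dual solution is $y_{*i}=p_i/q_{*i}$, with $y_{*i}=0$ if $p_i=0$. It measures how steep the logarithms are at the optimum.

Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

### 1.2 Simulation Complexity

Consider the instances with $h=0$, $f_*\le\Delta$ and $\|y_*\|_\infty\le B$. Let $\mathcal C$ be the least number of calls with which some randomized algorithm, on every such instance, returns $x$ with $f(x)-f_*\le\epsilon$ with probability at least $2/3$. Define
$$\mathcal G:=\frac{n+\sqrt{mn}}{\epsilon}+\frac{n\Delta}{\epsilon^2}+\frac m\epsilon\min\Big\{1,\frac\Delta\epsilon\Big\},\qquad \mathcal L:=\log\frac{mnB}\epsilon .$$

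**Theorem 1** *Let $m\ge4$, $n\ge2$, $B\ge4$, $0\le\Delta\le1$ and $0<\epsilon\le c$.*

*(i) We have $c\,\mathcal G/\log m\le\mathcal C\le C\mathcal L^3B\,\mathcal G$.*

*(ii) If $\Delta\le c\,\epsilon/\mathcal L$, then $\mathcal C\le C\mathcal L^2\mathcal G$.*

*(iii) If $\Delta\ge C\epsilon\log B$, then $\mathcal C\ge c\,B\,\mathcal G/\mathcal L$.*

*(iv) An algorithm that chooses all its calls before seeing any outcome needs at least*
$$c\,n\Big(\frac{\sqrt m}{\epsilon}+\frac{m\min\{1,\Delta/\epsilon\}}{\epsilon\log m}\Big)\ \text{ calls.}$$

The upper bounds are derived in Sect. 3.3 and the lower bounds in Appendix C.

**Remark 1** For fixed $B$, part (i) is sharp up to logarithms for all $m,n,\Delta,\epsilon$. Parts (ii) and (iii) determine the dependence on $B$ outside a logarithmic window around $\epsilon=\Delta$. They show when the expectation in [1, Remark 7] that $y_*\approx\mathbf 1$ matters. Steep logarithms cost almost nothing at accuracies coarser than the optimal deviance, and they cost a full factor $B$ at finer accuracies.

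**Remark 2** Part (iv) covers the practice of estimating the matrix first, whatever the allocation of photons to voxels and whatever reconstruction method follows.

## 2 Event-Driven Mirror Descent

In our normalization, the saddle point formulation of [1] reads
$$\min_{x\ge0}\ \max_{y\ge0}\ \sum\nolimits_ip_i\log y_i-\langle y-\mathbf 1,Ax\rangle+h(x).$$
We let the current iterate emit events, with source $j$ firing at rate $x_j$. An event recorded at detector $i$ receives a score $r_i$, which plays the role of $y_i-1$, and the score is credited to the source. Let
$$V(u,x)=\sum\nolimits_j\big[u_j/x_j-1-\log(u_j/x_j)\big]$$
be the Bregman divergence of the log-barrier.

> **Algorithm 1** Event-Driven Mirror Descent
>
> **Input:** horizon $T\ge2$, stepsize $\eta$, clock rate $K\in\{1,n\}$, score functions $r_i(t,N)$.
>
> Set $X=\{x\in(0,1]^n:\|x\|_1\le K\}$, $x=x^0:=\mathbf 1/n$ and $N_1=\dots=N_m=0$. At each tick $t\le T$ of a Poisson clock of rate $K$:
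>
> 1. Select source $j$ with probability $x_j/K$, and no source with the remaining probability.
> 2. If $j$ is selected, call the simulator to get $i$, set $g=r_i(t,N_i)e_j/x_j$, and then increase $N_i$ by one. Otherwise set $g=0$.
> 3. Replace $x$ by $\operatorname{argmin}_{u\in X}\{V(u,x)-\eta\langle g,u\rangle+\eta h(u)/K\}$.
>
> **Output:** $\bar x=\frac1T\int_0^Tx_t\,dt$ and $\hat x=(1-\frac1T)\bar x+\frac1Tx^0$, where $x_t$ is the state at time $t$.

The counting process $N_i(t)$ has compensator $Q_i(t)=\int_0^t[Ax_s]_i\,ds$. We write $r_i(t)=r_i(t,N_i(t-))$ and $L=\log(enT)$.

**Remark 3** With $K=1$ the expected number of calls is at most $T$. With $K=n$ it is $T\,\mathbb E\|\bar x\|_1\le4T(1+\mathbb Ef(\hat x))$, because $f(x)\ge\|x\|_1/2-1$.

If $K=n$ and $h=0$, idle ticks can be skipped and Step 3 becomes
$$x_j\leftarrow\min\{1,\ x_j/(1-\eta r_i)\}.$$
Each call then changes one primal coordinate and one counter. With a tree of partial sums, the method uses $\mathcal O(\log n)$ arithmetic operations per call and $\mathcal O(m+n)$ memory.

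**Lemma 1** *Suppose $|r_i|\le1/(2\eta)$. For every $t\le T$ and every $x\ge0$ with $\|x\|_1\le1$,*
$$\mathbb E\int_0^t\big[\langle r(s),Ax\rangle+h(x_s)-h(x)\big]ds\le\mathbb E\sum_i\int_0^t(r_i+\eta r_i^2)\,dN_i+\frac{nL}\eta+2h(x^0).$$

**Proof** Let $u=(1-1/T)x+x^0/T\in X$, so that $V(u,x^0)\le n\log T$. Consider a tick that moves $x^-$ to $x^+$ with score $r$, where $r=0$ if the tick is idle. The three-point inequality [1, Lemma 2(i)] gives
$$\eta\langle g,u-x^+\rangle+\tfrac\eta K\big(h(x^+)-h(u)\big)\le V(u,x^-)-V(u,x^+)-V(x^+,x^-).$$
Moreover, $\langle g,x^-\rangle=r$ and
$$\eta\langle g,x^+-x^-\rangle-V(x^+,x^-)\le\sup_{z>0}\big[\log z-(1-\eta r)(z-1)\big]=-\eta r-\log(1-\eta r)\le\eta^2r^2 .$$
We add these inequalities, sum over ticks, and use $\sum h(x^+)\ge\sum h(x^-)-h(x^0)$. Ticks have rate $K$, and those with outcome $(j,i)$ have rate $x_ja_{ij}$. Taking expectations gives the claim for $u$ with remainder $n\log T/\eta+h(x^0)$. Replacing $u$ by $x$ costs at most $1/\eta+h(x^0)$. □

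## 3 Algorithms for Point Process Models

### 3.1 Ratio Scores for Penalized Problems

The first rule compares the observed frequency of a detector with its simulated frequency so far:
$$r_i(t,N)=\min\Big\{2B,\ \frac{tp_i}{N+1}\Big\}-1.\tag{3}$$

**Theorem 2** *Let $B\ge\max\{1,\|y_*\|_\infty\}$ and $\eta\le1/(8B)$. Algorithm 1 with scores (3) satisfies*
$$\mathbb Ef(\hat x)-f_*\le CL\Big[\eta Bf_*+\frac{nL}{\eta T}+\frac{BmL+h(x^0)}T\Big].$$
*In particular, if $f_*\le\Delta$ and $\eta=\min\{1/(8B),\sqrt{nL/(B\Delta T)}\}$, then*
$$\mathbb Ef(\hat x)-f_*\le CL\Big[\frac{B(m+n)L+h(x^0)}T+\sqrt{\frac{BnL\Delta}T}\,\Big].\tag{4}$$

The proof is in Appendix A. The ratio in (3) maximizes both the saddle function and a perturbed version that includes the variance term of Lemma 1. As a result the variance is charged to $f_*$, even though individual iterates may fit the data badly.

### 3.2 Coincidence Scores for Problems with Many Detectors

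The term $m/T$ in (4) is the cost of learning the simulated histogram. The second rule only tests that histogram against $p$. Fix $\kappa\in(0,1]$ and set, with $0^0=1$,
$$\theta_i=\frac1{1+Tp_i},\qquad\sigma_i=\frac{1+Tp_i}{\kappa+Tp_i},\qquad r_i(t,N)=\sigma_i\big[e^{\theta_itp_i}(1-\theta_i)^N-1\big].\tag{5}$$
When $Tp_i$ and $\kappa$ are small, the first event at detector $i$ earns a bounded reward and each repeat incurs a large loss.

Let $\mathcal H(p,q)=\sum_i(p_i-q_i)^2/(p_i+q_i)$, with $0/0=0$. This lies between $\|\sqrt p-\sqrt q\|_2^2$ and twice that quantity.

**Theorem 3** *There is an absolute constant $\eta_0>0$ with the following property. Let $h=0$ and run Algorithm 1 with scores (5) and $\eta=\eta_0\kappa$. Then for every $x\ge0$ with $\|x\|_1\le1$,*
$$\mathbb E\,\mathcal H(p,A\bar x)\le C\Big[\frac{\mathcal H(p,Ax)}\kappa+\frac{\kappa m}T+\frac{nL}{\kappa T}\Big].\tag{6}$$
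*Moreover, for $B\ge\max\{1,\|y_*\|_\infty\}$,*
$$f(\hat x)\le\log(enTB)\,\mathcal H(p,A\bar x)+3/T.\tag{7}$$

The proof is in Appendix B. The difficulty is that the algorithm sees its own samples, so it could learn to avoid coincidences without fitting $p$. A random time change reduces this to a uniform deviation bound in dimension $n$.

### 3.3 Upper Bounds in Theorem 1

We take $K=1$ and abort after $10T$ calls. By Markov's inequality, an expected error of $\epsilon/5$ suffices. Taylor's formula gives
$$d(p,q)=(p-q)^2\int_0^1\frac{(1-s)\,ds}{q+s(p-q)}\ \ge\ \frac{(p-q)^2}{2\max\{p,q\}},\tag{8}$$
so $\mathcal H(p,q_*)\le2\Delta$.

For (ii), apply Theorem 3 with $x=x_*$ and $\kappa^2=\min\{1,(nL+T\Delta)/m\}$. This yields
$$\mathbb Ef(\hat x)\le C\log(enTB)\Big[\Delta+\frac{nL+\sqrt{mnL}}T+\sqrt{\frac{m\Delta}T}\,\Big].$$
The right side is at most $\epsilon/5$ when $T=C\mathcal L^2\mathcal G$ and $\Delta\le c\epsilon/\mathcal L$.

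In the remaining case $\Delta>c\epsilon/\mathcal L$ we have $m/\epsilon\le C\mathcal L\mathcal G$. Then (4) with $T=C\mathcal L^3B\mathcal G$ gives the upper bound in (i). □

## 4 Application to Poisson Imaging

**Corollary 1** *Let the counts be independent Poisson variables with means proportional to $Ax^\natural$, where $x^\natural$ is a probability vector, and condition on their total $N_0\ge1$. The algorithm of Theorem 3 with $\kappa=1$ satisfies*
$$\mathbb E\big\|\sqrt{A\bar x}-\sqrt{Ax^\natural}\big\|_2^2\le C\Big[\frac m{N_0}+\frac{m+nL}T\Big].$$

**Proof** Put $q=Ax^\natural$. The counts are multinomial, so $\mathbb E\mathcal H(p,q)\le\sum_{q_i>0}\mathbb E(p_i-q_i)^2/q_i\le m/N_0$. Apply (6) with $x=x^\natural$, followed by the triangle inequality. □

Thus, for $n=\mathcal O(m)$, a logarithmic number of simulated photons per detected photon gives risk $\mathcal O(m/N_0)$. No condition on the scanner, the image or the dual solution is needed.

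## 5 Conclusion

Because the saddle function is linear in the system matrix, the likelihood can be optimized directly from simulated events. The resulting algorithms use an optimal number of events up to logarithms, and methods that simulate in advance cannot match them. We have not optimized the constants or tested the algorithms numerically. The exact logarithmic factors, the dependence on $B$ inside the window of Remark 1, and the extension to history-dependent intensities remain open.

## A Convergence Analysis with Ratio Scores

Write $\bar q=A\bar x$. For $p_i>0$ put $z_i=\bar q_i/q_{*i}$ and $S_i=p_i(z_i-1)^2/(z_i+1)$. For $p_i=0$ put $S_i=0$. Let $S=\sum_iS_i$ and
$$\Gamma_0=\langle\mathbf 1-y_*,\bar q-q_*\rangle+h(\bar x)-h(x_*).$$
Optimality of $x_*$ gives $\Gamma_0\ge0$.

**Lemma 2** *For any scores, $f(\hat x)-f_*\le\Gamma_0+LS+(3+h(x^0))/T$. If $h=0$, then (7) holds.*

**Proof** We first show that for $\gamma\in(0,1]$ and $z\ge0$,
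$$z-1-\log\max\{z,\gamma\}\le\log(e/\gamma)\,\frac{(z-1)^2}{z+1}.\tag{9}$$

- For $z\ge1$, use $\log z\ge2(z-1)/(z+1)$.
- For $\gamma\le z\le1$, the stronger bound with $\log(e/z)$ is equivalent to $z(3-z)\log(1/z)\le2(1-z)$. This follows from $\log(1/z)\le(1-z)/\sqrt z$ and $\sqrt z(3-z)\le2$.
- On $[0,\gamma]$, the left side increases and the right side decreases, so the case $z=\gamma$ suffices.

Since $x^0\ge x_*/n$, we have $A\hat x\ge(1-1/T)\tilde q$, where $\tilde q_i=\max\{\bar q_i,q_{*i}/(nT)\}$. Hence
$$f(\hat x)\le\sum\nolimits_i\big[\bar q_i-p_i+p_i\log(p_i/\tilde q_i)\big]+h(\bar x)+(3+h(x^0))/T .$$
For $p_i>0$ the summand equals
$$d(p_i,q_{*i})+(1-y_{*i})(\bar q_i-q_{*i})+p_i\big[z_i-1-\log\max\{z_i,1/(nT)\}\big],$$
and for $p_i=0$ it equals the first two terms. So (9) gives the first claim. For (7), use $q_{*i}\ge p_i/B$ and apply (9) with $z=\bar q_i/p_i$ and $\gamma=1/(nTB)$. □

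**Proof of Theorem 2** We drop the index $i$ when treating one detector. Define
$$\alpha(y)=(1-2\eta)\log y+2\eta(y-1),\qquad\beta(y)=(y-1)+\eta(y-1)^2 .$$
Then $\alpha(y)\ge\log y$, and $y\alpha'(y)=\beta'(y)\in[\frac34,\frac32]$ on $(0,2B]$. Let $y(t)=1+r(t)$, so that $r+\eta r^2=\beta(y)$.

*Step 1: the dual player.* Suppose $p>0$. For $P>0$, the maximum
$$\Phi(P,N)=\max_{0<v\le2B}\big[P\alpha(v)-N\beta(v)\big]$$
is attained at $\tilde y=\min\{2B,P/N\}$. We follow $\Phi(tp,N(t))$, which starts from $0$.

At a jump, the new maximizer is $y(t)$, so the increment is at most $-\beta(y(t))$. Between jumps, the derivative is $p\alpha(\tilde y)$. Since $1/\tilde y\le1/y\le1/\tilde y+1/(tp)$, we have
$$\alpha(\tilde y)-\alpha(y)\le\tfrac32\log\big(1+2B/(tp)\big).$$
Also $\int_0^T\log(1+2B/P)\,dP\le2BL$. Hence, pathwise and for all $v\in(0,2B]$,
$$Tp\,\alpha(v)-N(T)\beta(v)\le\int_0^Tp\,\alpha(y)\,dt-\int_0^T\beta(y)\,dN+3BL.\tag{10}$$
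If $p=0$, then $y\equiv0$ and (10) holds for $v=0$, with terms containing the factor $p$ read as zero.

*Step 2: the comparator.* Let $a=2\eta p$, so that $a\le2\eta B\min\{p,q_*\}$. By the integral in (8),
$$p\alpha(y)-q_*(y-1)=(p-a)\log y-(q_*-a)(y-1)\le d(p-a,q_*-a)\le(1+4\eta B)\,d(p,q_*).$$
We combine this with (10), Lemma 1 at $x=x_*$, and convexity of $h$. For any random admissible $v$,
$$\mathbb E\Big[\sum_i\big(Tp_i\alpha(v_i)-N_i(T)\beta(v_i)\big)+Th(\bar x)\Big]\le(1+4\eta B)Tf_*+R,\tag{11}$$
where $R=nL/\eta+3BmL+2h(x^0)$.

*Step 3: the choice of $v$.* Let $q'=(q_*+\bar q)/2$. Take $v=p/q'=2y_*/(1+z)\le2B$, or $v=0$ if $p=0$. Put $\Lambda=p\log v-\bar q(v-1)$. For $p>0$,
$$\Lambda-d(p,q_*)-(1-y_*)(\bar q-q_*)=p\Big[\frac{z(z-1)}{1+z}-\log\frac{1+z}2\Big]\ge\frac{S_i}2,$$
using $\log\frac{1+z}2\le\frac{z-1}2$. For $p=0$ both sides vanish. Therefore
$$\Gamma:=\sum\nolimits_i\Lambda_i+h(\bar x)-f_*\ \ge\ \Gamma_0+S/2\ \ge\ 0 .$$
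By (8) and $p\le2Bq'$,
$$\bar q(v-1)^2\le8B\,d(p,q')=4B\big[\Lambda+p\log v-q_*(v-1)\big]\le4B\big[\Lambda+d(p,q_*)\big].$$
Since $h\ge0$ and $4\eta B\le\frac12$, it follows that
$$\sum\nolimits_i\big(p_i\alpha(v_i)-\bar q_i\beta(v_i)\big)+h(\bar x)\ge\Gamma/2+(1-8\eta B)f_* .\tag{12}$$

*Step 4: the sampling error.* Let $M=N-Q$, and recall that $Q(T)=T\bar q$. The martingale $M$ has predictable variation $Q$, which is continuous and increasing. Integration by parts gives
$$\mathbb E\frac{M(T)^2}{1+Q(T)}\le\mathbb E\int_0^T\frac{dQ}{1+Q}\le L .$$
From $|v-y_*|=y_*|z-1|/(z+1)$ we get $(1+Q(T))(v-y_*)^2\le B^2+TBS_i$. Since $\mathbb E[M(T)\beta(y_*)]=0$, Young's inequality yields
$$\mathbb E[M(T)\beta(v)]\le\tfrac32\,\mathbb E\big[|M(T)||v-y_*|\big]\le\mathbb E\,\frac{B^2+TBS_i}{8B}+\tfrac92BL .$$
The sum over $i$ is at most $T\,\mathbb E\Gamma/4+5BmL$. Together with (11) and (12), this gives
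$$\tfrac14T\,\mathbb E\Gamma\le12\eta BTf_*+R+5BmL .$$
Finally $\Gamma_0+LS\le2L\Gamma$, and Lemma 2 completes the proof. □

## B Convergence Analysis with Coincidence Scores

It remains to prove (6). Fix a detector and a time $t\le T$. Write $P=Tp$ and $W=\kappa+P$. Then
$$1\le\sigma\le1/\kappa,\qquad\sigma\theta=1/W,\qquad\sigma\theta P\le1,\qquad\sigma\min\{1,P\}\le2 .$$
With $\omega(z)=e^{-z}-1+z$, define
$$Y(N)=e^{\theta tp}(1-\theta)^N,\qquad\phi(N)=N-tp+\frac{Y(N)-1}\theta,\qquad\mu(Q)=\frac{\omega(\theta(Q-tp))}\theta .$$
We have $0\le Y\le e$ and $\phi(N+1)-\phi(N)=1-Y(N)$. If $N\sim\mathrm{Poisson}(Q)$, then $\mathbb E\phi(N)=\mu(Q)$. For $z\ge-1$,
$$\omega(z)\ge\tfrac13\min\{z^2,|z|\},\qquad|\omega'(z)|\le2\min\{|z|,1\},\qquad(2+z)\omega'(z)^2\le C\omega(z).\tag{13}$$
Consequently,
$$\sigma\mu(Q)\ge\tfrac13\min\Big\{\frac{(Q-tp)^2}W,|Q-tp|\Big\},\qquad\frac{\kappa Q}W\le2\kappa+6\sigma\mu(Q).\tag{14}$$
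The second bound follows from the first when $Q\ge2W$ and is trivial otherwise.

For an integer $N\ge0$, put $z=\theta(N-tp)$ and $\delta=e^{-z}-Y(N)$. From
$$0\le e^{-\theta N}-(1-\theta)^N\le\tfrac12\theta^2Ne^{-\theta(N-1)}$$
we get $0\le\delta\le2\min\{\theta,\theta^2N\}$. Now $\theta\phi(N)=\omega(z)-\delta$, and $(Y(N)-1)^2\le C(\omega(z)+\delta)$ by (13). Hence
$$\phi(N)\ge\mu(N)-2,\qquad\sigma^2P\,(Y(N)-1)^2\le C\big(\sigma\phi(N)+4N/W\big).\tag{15}$$

**Lemma 3** *There is an absolute constant $\lambda_0>0$ such that, for $\lambda=\lambda_0\kappa$ and $N\sim\mathrm{Poisson}(Q)$,*
$$\log\mathbb Ee^{-\lambda\sigma\phi(N)}\le-\tfrac12\lambda\sigma\mu(Q)+C\lambda^2 .$$

**Proof** Put $\xi=\lambda\sigma\le\lambda_0\le\frac12$, $\zeta=\theta(Q-tp)$ and $\mu=\mu(Q)$. Since $\theta Q\le1+\zeta$, (13) gives $Q\omega'(\zeta)^2\le C\mu$.

Suppose $\mu\ge8$. By (15) and convexity, $\phi(N)\ge\mu-2+\omega'(\zeta)(N-Q)$. For $|s|\le1$ we have $\log\mathbb Ee^{s(N-Q)}\le Qs^2$. So the left side is at most $-\frac34\xi\mu+C\xi^2\mu$, which suffices for small $\lambda_0$.

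Suppose $\mu<8$. As $\xi\phi\ge-1$, the left side is at most $-\xi\mu+\xi^2(8\mu+\operatorname{Var}\phi)$. The Poisson Poincaré inequality [16] states that $\operatorname{Var}\phi(N)\le Q\,\mathbb E(\phi(N+1)-\phi(N))^2$. Using $\mathbb EY=e^{-\zeta}$ and $\mathbb EY^2=e^{-2\zeta+\theta^2Q}$, we obtain
$$\operatorname{Var}\phi\le Q\omega'(\zeta)^2+Qe^{-2\zeta}(e^{\theta^2Q}-1)\le C\mu+e^2(\theta Q)^2e^{-\theta Q}\le C\mu+C(\theta P)^2 .$$
The last step uses $\min\{\theta Q,1\}\le\theta P+\min\{|\zeta|,1\}$ and $\omega(\zeta)\le\mu$. Since $\xi\theta P\le\lambda$, the claim follows for small $\lambda_0$. □

Along the run of the algorithm, define
$$u_i(t)=\mathbb E\,\sigma_i\phi_i(N_i(t)),\qquad b_i(t)=\mathbb E\,\sigma_i\mu_i(Q_i(t))\ge0,\qquad U(t)=\sum\nolimits_i\big(|u_i(t)|+b_i(t)\big).$$
Without adaptivity we would have $u_i=b_i$. The next lemma limits the effect of adaptivity.

**Lemma 4** *For all $t\le T$, $\;U(t)\le3\sum_iu_i(t)+C(\kappa m+nL/\kappa)$.*

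**Proof** We use Meyer's time change theorem [17]. It states that counting processes without common jumps, whose compensators $Q_i$ are continuous and tend to infinity, can be written as $N_i(t)=\Pi_i(Q_i(t))$ with independent unit-rate Poisson processes $\Pi_i$. To apply it, we continue our processes after time $T$ independently at unit rate.

Round $\int_0^tx_s\,ds$ down to an integer vector $w$, which has at most $(T+1)^n\le e^{nL}$ possible values. Put $Q^-=Aw$ and $Q^+=A(w+\mathbf 1)$. Then $Q^-\le Q(t)\le Q^+$ and $\|Q^+-Q^-\|_1=n$.

Let $I=\{i:b_i(t)/2>u_i(t)\}$, a deterministic set. For each fixed $w$ define
$$Z_w=\sum_{i\in I}\sigma_i\big[\tfrac12\mu_i(Q_i^-)-\phi_i(\Pi_i(Q^-_i))\big],\qquad Z'_w=\sum_i\big[\Pi_i(Q_i^+)-\Pi_i(Q_i^-)\big].$$
Lemma 3 and independence give $\log\mathbb Ee^{\lambda Z_w}\le Cm\lambda^2$, while $Z'_w\sim\mathrm{Poisson}(n)$. Therefore
$$\mathbb E\max_wZ_w\le Cm\lambda+nL/\lambda,\qquad\mathbb E\max_wZ'_w\le3nL .$$
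The increments of $\phi_i$ are at least $-2$, and $\mu_i'\le1$. Hence
$$\sum_i\big(b_i/2-u_i\big)_+\le\mathbb E\max_w\Big[Z_w+\frac{n/2+2Z_w'}\kappa\Big]\le C(\kappa m+nL/\kappa).$$
We conclude with $|u_i|+b_i\le3u_i+4(b_i/2-u_i)_+$. □

**Proof of Theorem 3** Take $\eta_0\le1/4$, so that Lemma 1 applies. None of the constants above depends on $\eta_0$. Let $U^*=\sup_{t\le T}U(t)$, which is finite.

For one detector, write $Y_t$ and $\phi_t$ for the values at time $t$ and count $N(t)$, and put $y=Y_{t-}$. Then $r=\sigma(y-1)$ and
$$dY=-\theta y\,(dN-p\,dt),\qquad\phi_t=\int_0^t(1-y)(dN-p\,ds).\tag{16}$$

*Step 1: the variance terms.* Let $J=\int_0^t(y-1)^2p\,ds$ and $H=\int_0^t(y-1)^2dN$. Then $H=J+\phi_t+F$, where $F=\int_0^ty(y-1)(dN-p\,ds)$. We bound $F$ in two ways. By (16),
$$F=\frac1{2\theta}\Big[\sum_{s\le t}(Y_s-Y_{s-})^2-(Y_t-1)^2\Big]\le C\theta N(t).$$
Also $y-1\le2\theta P$ and $1-y\le\theta N(t)$, so $F\le C\theta PN(t)$. Since $\sigma\min\{1,P\}\le2$, the two bounds give $\sigma^2F\le CN(t)/W$.

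By (14), $\kappa\,\mathbb EN(s)/W=\kappa\,\mathbb EQ(s)/W\le2\kappa+6b(s)$. Using (15) and $\kappa\sigma\le1$, we obtain
$$\kappa\sigma^2\mathbb EJ\le\frac CT\int_0^t\big(|u(s)|+b(s)+\kappa\big)ds,\qquad\kappa\sigma^2\mathbb E(H-J)\le C\big(|u(t)|+b(t)+\kappa\big).$$
Summing over detectors,
$$\kappa\sum\nolimits_i\sigma_i^2\,\mathbb E(J_i+H_i)\le C(U^*+\kappa m).\tag{17}$$

*Step 2: the comparator.* Let $q=Ax$. Lemma 1 and (16) give
$$\sum_iu_i(t)\le\mathbb E\sum_i\sigma_i(p_i-q_i)\int_0^t(y_i-1)\,ds+\eta\sum_i\sigma_i^2\,\mathbb EH_i+\frac{nL}\eta .$$
If $q_i\le2p_i$ and $p_i>0$, then
$$\sigma_i(p_i-q_i)(y_i-1)\le\eta\sigma_i^2p_i(y_i-1)^2+\frac{(p_i-q_i)^2}{4\eta p_i}.$$
Otherwise the left side is at most $(q_i-p_i)/\kappa$. In both cases the deterministic term is at most $3/\eta$ times the $i$-th summand of $\mathcal H(p,q)$. With (17),
$$\sum\nolimits_iu_i(t)\le C\eta_0(U^*+\kappa m)+\big(3T\mathcal H(p,q)+nL\big)/\eta .$$

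*Step 3: conclusion.* Insert this bound in Lemma 4 and take the supremum over $t$. Fix $\eta_0$ small enough to absorb the term in $U^*$. This gives
$$U^*\le C\big[\kappa m+(T\mathcal H(p,q)+nL)/\kappa\big].$$
At $t=T$, (14) yields
$$\frac{(Q-P)^2}{Q+P}\le\kappa+\frac{(Q-P)^2}{Q+W}\le\kappa+3\sigma\mu(Q).$$
So $T\,\mathbb E\mathcal H(p,A\bar x)\le\kappa m+3U^*$, which proves (6). □

## C Lower Bounds in Theorem 1

Let $\ell\le m-2$, let $\mathbf u$ be the uniform distribution on $\ell$ cells, and let $\rho\le\frac12$ and $\tau\in(0,1]$. Our instances have data and columns of the form
$$p=(\rho\mathbf u,\,1-\rho,\,0,\dots,0),\qquad a(\nu)=(\tau\rho\nu,\,1-\tau\rho\|\nu\|_1,\,0,\dots,0),$$
where $\nu\in\mathbb R^\ell_+$ and $\|\nu\|_1\le1$. We also allow *dummy* columns, equal to $e_m$.

Deleting the weight on dummy columns and normalizing $x$ does not increase $f$. So we assume that outputs are probability vectors on the other columns. If the $\nu_j$ are probability vectors, then
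$$f(x)=\mathrm{kl}(\rho,\tau\rho)+\rho\,\mathrm{KL}\Big(\mathbf u\,\Big\|\sum\nolimits_jx_j\nu_j\Big),\qquad\mathrm{kl}(\rho,\tau\rho)\le\rho\log\frac1\tau,\tag{18}$$
where $\mathrm{kl}$ is the binary divergence. In this case a call lands in the first $\ell$ cells with probability $\tau\rho$, and otherwise reveals nothing about the $\nu_j$. By Markov's inequality, $T$ calls can be replaced by $k=\lfloor100\tau\rho T\rfloor$ direct samples from the $\nu_j$, at a cost of $0.01$ in success probability.

We also use the standard change of measure from [18]. Let $\mathbb P_J$ be the law of the transcript when the hidden index is $J$, and let $\mathbb P_0$ be a reference law. By Pinsker's and Jensen's inequalities, identifying a uniformly random $J\in\{1,\dots,n\}$ with probability above $3/5$ requires
$$\sum\nolimits_J\mathrm{KL}(\mathbb P_0\|\mathbb P_J)>n/50.\tag{19}$$

### C.1 The Terms in $n$

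Take $\ell=1$. Column $J$ is $a(1)$, and all others are $a(1-b)$ with $b\in(0,1]$. Under $\mathbb P_0$ all columns are $a(1-b)$. Then $f(x)=\mathrm{kl}(\rho,z)$ with $z=\tau\rho(1-b(1-x_J))$. So $f_*\le\rho\log(1/\tau)$ and $\|y_*\|_\infty=1/\tau$.

For $z\le\tau\rho$ we have $-\partial_z\mathrm{kl}(\rho,z)\ge(\rho-z)/(\tau\rho)$. Hence $x_J\le\frac12$ implies
$$f(x)-f_*\ge b\rho(1-\tau)/2+\tau\rho b^2/8 .$$
When this exceeds $\epsilon$, an $\epsilon$-solution identifies $J$. Each call to column $J$ contributes at most $2\tau\rho b^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_J)$. So (19) gives $T\ge n/(100\tau\rho b^2)$. We make two choices.

- With $\tau=1$, $\rho=\frac12$ and $b^2=32\epsilon$, we get $T\ge cn/\epsilon$.
- If $\Delta\ge16\epsilon\log B$, take $\tau=1/B$, $\rho=\Delta/(2\log B)$ and $b=8\epsilon/\rho$. This gives
$$T\ge c\,\frac{Bn\Delta}{\epsilon^2\log B}.\tag{20}$$

The class of instances grows with $B$. Using (20) with $B=4$ when it applies, we obtain $T\ge c(n/\epsilon+n\Delta/\epsilon^2)$ in all cases.

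### C.2 The Term $\sqrt{mn}$

Take $\ell=m-2$ and $\tau=1$, and draw $\nu\sim\mathrm{Dirichlet}(1,\dots,1)$. Column $J$ is $a(\mathbf u)=p$, and all others are $a(\nu)$. Under $\mathbb P_0$ all columns are $a(\nu)$. The instances have $f_*=0$ and $\|y_*\|_\infty=1$.

The distance $\|\nu-\mathbf u\|_1$ is almost surely positive and tends to $2/e$ in probability as $\ell\to\infty$. So it exceeds an absolute constant $\delta_0$ with probability $0.99$ for every $\ell\ge2$. Take $\rho=16\epsilon/\delta_0^2$. On that event, (18) and Pinsker's inequality show that $x_J\le\frac12$ implies $f(x)\ge2\epsilon$. Thus $k$ direct samples identify $J$ with probability above $3/5$.

After $t$ samples, let $N$ be the vector of cell counts and $N^J$ the part obtained from column $J$. Under $\mathbb P_0$ the next sample has law proportional to $\mathbf 1+N$. Under $\mathbb P_J$ its law is proportional to $\mathbf 1$ if column $J$ is queried, and to $\mathbf 1+N-N^J$ otherwise. For $w\ge\mathbf 1$ and $v\ge0$, the $\chi^2$ bound gives
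$$\mathrm{KL}\Big(\frac{w+v}{\|w+v\|_1}\Big\|\frac w{\|w\|_1}\Big)\le\sum_i\frac{v_i^2}{w_i\|w\|_1}\le\frac{\|v\|_2^2}\ell .$$
The conditional divergences at this step therefore sum over $J$ to at most
$$\Big(\|N\|_2^2+\sum\nolimits_J\|N^J\|_2^2\Big)\Big/\ell\le2\|N\|_2^2/\ell .$$
Under $\mathbb P_0$ the law of $N$ does not depend on the queries, and $\mathbb E\|N\|_2^2=t+2t(t-1)/(\ell+1)\le3t$ for $t\le\ell$. If $k\le\ell$, the chain rule bounds the left side of (19) by $3k^2/\ell$. Hence $k\ge\min\{\ell,\sqrt{\ell n/150}\}$, and
$$T\ge c\min\{m,\sqrt{mn}\}/\epsilon .$$

### C.3 The Term in $m$

We use the following case of [12, Theorem 1.1 and Corollary 3.2]. Fix a small absolute constant $\delta_2$ and let $\delta_1\le\delta_2/2$. Distinguishing $\|\nu-\mathbf u\|_1\le\delta_1$ (*close*) from $\|\nu-\mathbf u\|_1\ge\delta_2$ (*far*) with probability $4/5$ requires at least $c\,\ell\delta_1/\log\ell$ samples from $\nu$.

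It follows, with a smaller $c$, that for $k\le c\,\ell\delta_1/\log\ell$ there are priors on close and on far distributions whose $k$-sample laws are within $1/20$ in total variation. Otherwise the minimax theorem would give a $[0,1]$-valued test whose means on the two classes are separated by $1/20$. A constant number of repetitions would then contradict the cited bound.

Take $\ell=m-2$, $\rho=512\epsilon/\delta_2^2$ and $\delta_1=\min\{\epsilon,\Delta\}/\rho$. Draw one $\nu$ from each prior independently, and place the two columns $a((\mathbf u+\nu)/2)$ in the first two positions in random order. All other columns are dummies. Then $\|y_*\|_\infty\le2/\tau$.

Since $d(p,q)\le|p-q|$ for $q\ge p/2$, the close column makes the second term of (18) at most $\rho\delta_1/2=\min\{\epsilon,\Delta\}/2$. Weight at least $\frac12$ on the far column makes it at least $\rho(\delta_2/8)^2/2=4\epsilon$. So an $\epsilon$-solution reveals the order. However, even $k$ samples from each column reveal the order with probability at most $0.55$. Therefore
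$$T\ge c\,\frac{m\min\{1,\Delta/\epsilon\}}{\tau\epsilon\log m}.\tag{21}$$
By (18), the choice $\tau=1$ is always admissible, and $\tau=2/B$ is admissible when $\Delta\ge2\rho\log B$.

### C.4 Completion of the Proof

Since $\sqrt{mn}\le n+\min\{m,\sqrt{mn}\}$, Sects. C.1 and C.2 and (21) with $\tau=1$ prove the lower bound in (i).

In case (iii) we have $\mathcal G\le C(m/\epsilon+n\Delta/\epsilon^2)$. The claim follows from (20) and from (21) with $\tau=2/B$.

For (iv), note that $p$ is fixed within each construction. A nonadaptive algorithm therefore has two columns that together receive at most $2T/n$ calls in expectation, and at most $200T/n$ calls with probability $0.99$. Place the two-column instance of Sect. C.2 or C.3 in these positions, with dummies elsewhere. The success probability remains above $3/5$. Hence $200T/n$ is at least $c\sqrt m/\epsilon$, and at least the right side of (21) with $\tau=1$. □

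## References

1. He, N., Harchaoui, Z., Wang, Y., Song, L.: Point process estimation with Mirror Prox algorithms. Appl. Math. Optim. (2019). https://doi.org/10.1007/s00245-019-09634-6
2. Bauschke, H.H., Bolte, J., Teboulle, M.: A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. Math. Oper. Res. **42**(2), 330–348 (2017)
3. Chambolle, A., Ehrhardt, M.J., Richtárik, P., Schönlieb, C.-B.: Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. SIAM J. Optim. **28**(4), 2783–2808 (2018)
4. Rafecas, M., et al.: Effect of noise in the probability matrix used for statistical reconstruction of PET data. IEEE Trans. Nucl. Sci. **51**(1), 149–156 (2004)
5. Qi, J., Huesman, R.H.: Effect of errors in the system matrix on maximum a posteriori image reconstruction. Phys. Med. Biol. **50**(14), 3297–3312 (2005)
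6. Szirmay-Kalos, L., Magdics, M., Tóth, B., Bükki, T.: Averaging and Metropolis iterations for positron emission tomography. IEEE Trans. Med. Imaging **32**(3), 589–600 (2013)
7. Jin, Y., Sidford, A.: Efficiently solving MDPs with stochastic mirror descent. In: ICML (2020). arXiv:2008.12776
8. Berthet, Q., Perchet, V.: Fast rates for bandit optimization with upper-confidence Frank-Wolfe. In: NeurIPS (2017)
9. Rezaei, P., Farnia, F., Li, C.T.: Be more diverse than the most diverse: optimal mixtures of generative models via Mixture-UCB bandit algorithms. In: ICLR (2025). arXiv:2412.17622
10. Paninski, L.: A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Trans. Inf. Theory **54**(10), 4750–4755 (2008)
11. Daskalakis, C., Kamath, G., Wright, J.: Which distribution distances are sublinearly testable? In: SODA (2018)
12. Canonne, C.L., Jain, A., Kamath, G., Li, J.: The price of tolerance in distribution testing. In: COLT (2022). arXiv:2106.13414
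13. Foster, D.J., Li, Z., Lykouris, T., Sridharan, K., Tardos, É.: Learning in games: robustness of fast convergence. In: NeurIPS (2016)
14. Wei, C.-Y., Luo, H.: More adaptive algorithms for adversarial bandits. In: COLT (2018)
15. Abernethy, J., Wang, J.-K.: On Frank-Wolfe and equilibrium computation. In: NeurIPS (2017)
16. Klaassen, C.A.J.: On an inequality of Chernoff. Ann. Probab. **13**(3), 966–974 (1985)
17. Brown, T.C., Nair, M.G.: A simple proof of the multivariate random time change theorem for point processes. J. Appl. Probab. **25**(1), 210–214 (1988)
18. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM J. Comput. **32**(1), 48–77 (2002)
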